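# What is the exact price of model selection for the $\ell_p$-loss? Bernstein's constant and the limits of PCO

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the selection of a coordinate model in the sequence model $Y=\theta+\varepsilon\xi$ under the $\ell_p$-loss, $1\le p<\infty$. For Gaussian noise, nested models and oracle risk at most $r\varepsilon^p$, the minimax excess risk of a selection rule is equivalent to
$$\frac{\beta_p}{2\,\mathbb E|\xi_1|^p}\,\frac{r\,\varepsilon^p}{(\log r)^{p/2}},\qquad r\to\infty,$$
where $\beta_p$ is Bernstein's approximation constant. The exceptions are the even integers $p$, for which the order is $r^{1-1/p}\varepsilon^p$. We also find the sharp constant for large collections of models, and the best leading constant of Penalized Comparison to Overfitting over all penalties. Averaging two nested models reduces the excess risk to $O(\varepsilon^p)$, with a small correction when $p=1$.

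## 1 Introduction

A model selection rule uses the data to choose one estimator from a list. Its quality is measured by an oracle inequality, which compares its risk with the smallest risk in the list. For the quadratic loss this comparison is very precise. Mallows' criterion [Mal73] is asymptotically efficient [Shi81], and optimal penalties are well understood [BM07]. For ordered families, its excess risk is at most of the order of the square root of the oracle risk, in noise units [Kne94]. Convex combinations make the excess risk bounded [BY19]. These results rest on an unbiased estimate of the quadratic risk.

For other losses, the general selection methods of [DL01], [Gol09] and [GL11] give oracle inequalities with leading constants larger than one. Lacour, Massart and Rivoirard [LMR25] recently showed that a single penalized minimization, called Penalized Comparison to Overfitting (PCO), gives such inequalities for weighted $\ell_p$-losses in the sequence model. For $p=2$, their family of criteria contains that of Mallows.

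A separate line of work concerns the estimation of norms. Lepski, Nemirovski and Spokoiny [LNS99] discovered that the $\mathbb L_p$-norm is easier to estimate when $p$ is an even integer. For other $p$, they estimate an approximation of $|x|^p$ without bias, and obtain lower bounds by duality. Cai and Low [CL11] found the sharp constant for the $\ell_1$-norm of a bounded Gaussian mean, which involves Bernstein's constant. For unbounded means they obtained only the rate. See also [HJM17], [CCT18] and [PW19].

In the setting of [LMR25], the risks of two models differ by known terms and partial sums of the $|\theta_\lambda|^p$. This connects the two subjects and suggests our question. *How close to the oracle can a selection rule come for the $\ell_p$-loss, and how close does PCO come?*

### 1.1 Selection rules in the sub-Gaussian sequence model

We observe
$$Y_\lambda=\theta_\lambda+\varepsilon\xi_\lambda,\qquad 1\le\lambda\le N,$$
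where $\varepsilon$ is known and the $\xi_\lambda$ are independent copies of a centered, non-degenerate, sub-Gaussian variable $\xi$. "Gaussian noise" means $\xi\sim\mathcal N(0,1)$. We put $v=\mathbb E|\xi|^p$, which is denoted by $\sigma_p^p$ in [LMR25].

A model is a set $m\subset\{1,\dots,N\}$, with estimator $\hat\theta^{(m)}=(Y_\lambda\mathbf 1_{\lambda\in m})_\lambda$. For the norm $\|\vartheta\|_p^p=\sum w_\lambda|\vartheta_\lambda|^p$, its loss and risk are
$$L(m)=\|\hat\theta^{(m)}-\theta\|_p^p,\qquad R(m)=v\varepsilon^p\sum_{\lambda\in m}w_\lambda+\sum_{\lambda\notin m}w_\lambda|\theta_\lambda|^p .$$
Except in Theorem 2.4, all weights equal one.

Given a collection $\mathcal M$, let $m^*$ minimize $R$ over $\mathcal M$, and let $R^*=R(m^*)$. A *selection rule* is any measurable, possibly randomized, choice $\hat m\in\mathcal M$. Its *regret* is $\mathbb EL(\hat m)-R^*$. The PCO rule minimizes
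$$-\sum_{\lambda\in m}w_\lambda|Y_\lambda|^p+\operatorname{pen}(m).$$
The *nested collection* consists of the models $\{1,\dots,k\}$, $0\le k\le N$, which we identify with the integers $k$.

### 1.2 Contributions

The main results, Theorems 3.1 and 3.2, determine the minimax regret for Gaussian noise. When $p$ is not an even integer, they give the sharp constant for the nested collection, and for the worst collection having at most $\exp(d^\gamma)$ models of each size $d$. The optimal rules need one minimization, as PCO does, and do not use the value of the oracle risk. As a by-product, we obtain the constant left undetermined in [CL11].

These rules replace $|y|^p$ in the PCO criterion by another function. Theorem 2.1 shows that this is necessary: the best leading constant of PCO over all deterministic penalties exceeds one unless $p=2$. The new function depends on the noise law, and Theorem 2.2 shows that this is also necessary. If $p=1$ and only $v$ is known, the best leading constant is $4/3$, and PCO with a random penalty is optimal.

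For any known sub-Gaussian law, Theorem 2.4 gives leading constant $1+\delta$ for the weights and collections of [LMR25]. Theorem 4.1 shows that, for nested models, the large regret comes from the obligation to choose a single model.

### 1.3 Plan of the paper and notation

Section 2 treats leading constants, Section 3 the minimax regret and Section 4 averaging. The proofs are in Section 5.

We write $\bar p=\max(p,2)$ and $x_\pm=\max(\pm x,0)$. The positive constants $c,C$ may change from line to line, and never depend on $N$, $\theta$, $\varepsilon$ or $r$. A locally Lipschitz function $g$ is *regular* if $|g'(y)|\le C(1+|y|)^{p-1}$ almost everywhere.

## 2 Oracle approach and approximation of the risk

### 2.1 The best leading constant of PCO

Consider the nested collection. A family of rules, one for each $N$, *has leading constant* $C_0\ge1$ under a given noise law if, for some $K<\infty$,
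$$\mathbb EL(\hat k)\le C_0R^*+K\varepsilon^p\qquad\text{for all }N\text{ and }\theta. \tag{1}$$

For Gaussian noise, set
$$H(y)=v^{-1}\,\mathbb E\big|(vy)^{1/p}+\xi\big|^p,\qquad y\ge0 .$$
Define $C_p^*\ge1$ and $\mu_p$ by
$$H(C_p^*)=1+1/C_p^*=\mu_p\quad(p\le2),\qquad H(1/C_p^*)=1+C_p^*=\mu_p\quad(p\ge2).$$

**Theorem 2.1.** *Assume that the noise is Gaussian. PCO with $\operatorname{pen}(k)=\mu_pv\varepsilon^pk$ has every leading constant larger than $C_p^*$. No deterministic penalty, even depending on $N$, gives a leading constant smaller than $C_p^*$. Moreover, $C_p^*>1$ for $p\ne2$.*

For $p=2$ we recover Mallows' factor $\mu_2=2$. Numerically, $(C_1^*,\mu_1)\approx(1.52,1.66)$ and $(C_4^*,\mu_4)\approx(2.56,3.56)$.

**Theorem 2.2.** *Let $p\ne2$. There are $C_0>1$ and two symmetric sub-Gaussian laws with the same $v$ such that no family of selection rules has a leading constant smaller than $C_0$ under both.*

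*For $p=1$ one can take $C_0=4/3$. Conversely, let $\mu$ be uniform on $[5/4,2]$ and independent of $Y$. For $p=1$, PCO with $\operatorname{pen}(k)=\mu v\varepsilon k$ has every leading constant larger than $4/3$, under every centered sub-Gaussian law.*

From now on, the noise law is known.

### 2.2 Nearly unbiased estimation of $|x|^p$

Bernstein's constant is
$$\beta_p=\inf_f\ \sup_{x\in\mathbb R}\big|f(x)-|x|^p\big|, \tag{2}$$
where $f$ ranges over the entire functions of exponential type at most one that are real on $\mathbb R$. It is also the limit of $n^p$ times the error of best approximation of $|x|^p$ on $[-1,1]$ by polynomials of degree $n$, studied in [Ber38]. In particular $\beta_1=0.28016\ldots$ We use only definition (2).

**Proposition 2.3.** *The constant $\beta_p$ is finite, and vanishes exactly when $p$ is an even integer.*

*(a) For every noise law and every $\delta>0$, there is a regular $g$ with $\sup_x|\mathbb Eg(x+\xi)-|x|^p|\le\delta$.*

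*(b) For Gaussian noise, there are functions $g_T$, $T\ge1$, such that $g_1$ is regular and*
$$\sup_x\big|\mathbb Eg_T(x+\xi)-|x|^p\big|\le\beta_pT^{-p},\qquad \|g_T-g_1\|_\infty\le C\beta_pT^2e^{T^2/2}.$$

*(c) Let $0<\beta<\beta_p$. There are laws $\pi_0,\pi_1$, depending on $n$, with the following properties as $n\to\infty$. Their absolute moments of order $2p$ tend to zero. Their absolute moments $b_0,b_1$ of order $p$ satisfy*
$$b_1-b_0\ge(2\beta+o(1))(\log n)^{-p/2}.$$
*The total variation distance between the two laws $(\pi_j*\mathcal N(0,1))^{\otimes n}$ tends to zero.*

For even $p$, every $g_T$ is the Hermite polynomial of degree $p$.

### 2.3 A general oracle inequality

As in [LMR25], partition the indices into sets $\Lambda_j$ on which $w_\lambda=\omega_j\ge0$. For an arbitrary collection $\mathcal M$, put $m_j=m\cap\Lambda_j$ and $\mathcal M_j=\{m_j:m\in\mathcal M\}$. Choose $x_{m_j}\ge1$ for nonempty $m_j$, put $x_\emptyset=0$, and set
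$$X(m)=\sum_j\omega_jx_{m_j}^{\bar p/2},\qquad \Sigma=\sum_j\omega_j\sum_{m_j\in\mathcal M_j\setminus\{\emptyset\}}e^{-x_{m_j}}.$$

**Theorem 2.4.** *Let $0<\delta\le1$. There are a regular function $g$ and a constant $K$, depending only on $p$, $\delta$ and the noise law, such that any minimizer $\hat m$ of*
$$\sum_{\lambda\in m}w_\lambda\big(v-g(Y_\lambda/\varepsilon)\big)+KX(m)$$
*satisfies*
$$\mathbb EL(\hat m)\le\min_{m\in\mathcal M}\big\{(1+\delta)R(m)+6K\varepsilon^pX(m)\big\}+2K\varepsilon^p\Sigma .$$

Thus the leading constant can be brought arbitrarily close to one. The next section determines what this costs.

## 3 Minimax approach

### 3.1 Setting

In this section the noise is Gaussian. Define
$$\rho(\mathcal M,r)=\inf_{\hat m}\ \sup_{\theta:\,R^*\le r\varepsilon^p}\ \varepsilon^{-p}\big(\mathbb EL(\hat m)-R^*\big).$$
Let $\rho_{\rm nest}(r)$ be its supremum over $N$ for the nested collection.

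Let $\mathfrak C_\gamma$ be the class of collections, in any dimension $N$, having at most $\exp(d^\gamma)$ models of each size $d\ge1$. Put $\rho_\gamma(r)=\sup_{\mathcal M\in\mathfrak C_\gamma}\rho(\mathcal M,r)$. We take $\gamma<2/\bar p$. The exponent $2/\bar p$ is the one in the complexity condition of [LMR25, Section 2.3]. All limits are taken as $r\to\infty$.

### 3.2 Lower bounds

**Theorem 3.1.** *If $p$ is not an even integer and $0<\gamma<2/\bar p$, then*
$$\rho_{\rm nest}(r)\ge\Big(\frac{\beta_p}{2v}+o(1)\Big)\frac r{(\log r)^{p/2}}, \tag{3}$$
$$\rho_\gamma(r)\ge\Big(\frac{2\beta_p}{v}+o(1)\Big)\frac r{((1-\gamma)\log r)^{p/2}}. \tag{4}$$
*If $p$ is an even integer, then $\rho_{\rm nest}(r)\ge cr^{1-1/p}$ for large $r$.*

### 3.3 Upper bounds

Define the nondecreasing function
$$T_\gamma(d)=\max\big\{1,\ (1-\gamma)\log d-\sqrt{\log d}\big\}^{1/2}.$$
For $\mathcal M\in\mathfrak C_\gamma$, select a minimizer of
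$$Q(m)=\sum_{\lambda\in m}\big(v-g_{T_\gamma(|m|)}(Y_\lambda/\varepsilon)\big). \tag{5}$$
For the nested collection, draw $U$ uniformly on $[-1,1]$, independently of $Y$. Select a minimizer of $Q(k)+UD(k)$, where
$$Q(k)=\sum_{\lambda\le k}\big(v-g_{T_0(\lambda)}(Y_\lambda/\varepsilon)\big),\qquad D(k)=\beta_p\sum_{\lambda\le k}T_0(\lambda)^{-p}. \tag{6}$$
For $p=2$, both rules reduce to Mallows' criterion. Random perturbation of a criterion is a classical device in online learning [KV05]. Here it improves the bound by a factor of two.

**Theorem 3.2.** *Suppose that $p$ is not an even integer and $0<\gamma<2/\bar p$. Uniformly over $N$, the collection and all $\theta$ with $R^*\le r\varepsilon^p$, the regrets of rules (6) and (5) are at most $\varepsilon^p$ times the right-hand sides of (3) and (4), respectively. Hence (3) and (4) are equalities.*

*If $p$ is an even integer, rule (6) has regret at most $Cr^{1-1/p}\varepsilon^p$ for large $r$. Hence $\rho_{\rm nest}(r)\asymp r^{1-1/p}$.*

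Let $K(\delta)$ be the infimum of the constants $K$ that selection rules can achieve in (1) with $C_0=1+\delta$. Subtracting $\delta r$ from both bounds and maximizing over $r$ gives, as $\delta\to0$,
$$K(\delta)\asymp\delta^{1-p}\quad(p\text{ even}),\qquad \log K(\delta)\sim\Big(\frac{\beta_p}{2v\delta}\Big)^{2/p}\quad(\text{otherwise}).$$

The same tools give the following sharp constant.

**Corollary 3.3.** *If $Y\sim\mathcal N(\theta,I_n)$, then as $n\to\infty$,*
$$\inf_{\hat S}\sup_{\theta\in\mathbb R^n}\mathbb E\big(\hat S-n^{-1}\|\theta\|_1\big)^2\sim\frac{\beta_1^2}{\log n}.$$

Cai and Low [CL11] proved this rate, with the lower constant $4\beta_1^2/(9e^2)$.

## 4 Averaging two models

We return to a known sub-Gaussian law and the nested collection. Take $g$ from Proposition 2.3(a), with bias at most $\delta$, and put $Q(k)=\sum_{\lambda\le k}(v-g(Y_\lambda/\varepsilon))$. Let $k_1$ minimize $Q(k)+2\delta k$ and let $k_2$ minimize $Q(k)-2\delta k$. Then $k_1\le k_2$. Define
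$$\check\theta_\lambda=\begin{cases}Y_\lambda,&\lambda\le k_1,\\ \varepsilon\,s(Y_\lambda/\varepsilon),&k_1<\lambda\le k_2,\\ 0,&\lambda>k_2.\end{cases}$$
For $p>1$ we take $s(y)=y/2$, so that $\check\theta$ is the average of the two selected estimators. For $p=1$ we take $s(y)=y/2-t\operatorname{sign}(y)\mathbf 1_{|y|>b}$.

**Theorem 4.1.** *For every $p\ge1$, one can choose $\delta,t,b>0$, depending only on $p$ and the noise law, such that*
$$\mathbb E\|\check\theta-\theta\|_p^p\le R^*+C\varepsilon^p\qquad\text{for all }N\text{ and }\theta .$$

For $p=2$ and Gaussian noise, bounded regret is due to Bellec and Yang [BY19], who treat all ordered linear smoothers. Theorem 4.1 concerns coordinate projections only. The gain from convexity that it uses is familiar in aggregation; see [Aud07].

## 5 Proofs

By scaling, we take $\varepsilon=1$.

### 5.1 Technical lemmas

Put $a_\lambda=v+|\theta_\lambda|^p$ and $A(I)=\sum_{\lambda\in I}a_\lambda$. At each index of $m\triangle m'$, one model pays $v$ and the other pays $|\theta_\lambda|^p$. Hence
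$$\sum_{\lambda\in m\triangle m'}w_\lambda a_\lambda\le R(m)+R(m'). \tag{7}$$
We consider functions $G_\lambda$ such that
$$|G_\lambda(z)-G_\lambda(0)|\le B(1+|\theta_\lambda|+|z|)^{p-1}(1+|z|). \tag{8}$$
Examples are $\pm|z|^p$ and $\pm g(\theta_\lambda+z)$ with $g$ regular. Write $S(I)=\sum_{\lambda\in I}(G_\lambda(\xi_\lambda)-\mathbb EG_\lambda(\xi_\lambda))$.

**Lemma 5.1.** *Let $0<\eta\le1$. The following bounds hold with $C$ depending only on $p$, $B$ and the noise law.*

*(i) For every $I$ and $x\ge1$,*
$$\mathbb E\big(|S(I)|-\eta A(I)-C\eta^{1-\bar p}x^{\bar p/2}\big)_+\le C\eta^{1-\bar p}e^{-x}.$$

*(ii) For every chain $I_1\subset I_2\subset\cdots$,*
$$\mathbb E\max_k\big(|S(I_k)|-\eta A(I_k)\big)_+\le C\eta^{1-\bar p}.$$

*Proof.* Since $a_\lambda\ge v$, the right-hand side of (8) is at most $C(a_\lambda^{1-1/\bar p}(1+|z|)+|z|^{\bar p})$. Let $e_\lambda$ be independent random signs. Symmetrization and contraction give, for $q\ge1$,
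$$\|S(I)\|_{\mathbb L_q}\le C\Big\|\sum_Ie_\lambda a_\lambda^{1-1/\bar p}(1+|\xi_\lambda|)\Big\|_{\mathbb L_q}+C\Big\|\sum_Ie_\lambda|\xi_\lambda|^{\bar p}\Big\|_{\mathbb L_q}.$$
The first sum is sub-Gaussian. Since $2-2/\bar p\ge1$, its norm is at most $C\sqrt q\,A(I)^{1-1/\bar p}$.

For the second we use the sub-Weibull bound [KC22, Theorem 3.1]: a sum of $n$ independent centered variables with tails at most $2\exp(-ct^\alpha)$, $0<\alpha\le1$, has $\mathbb L_q$-norm at most $C(\sqrt{qn}+q^{1/\alpha})$. With $\alpha=2/\bar p$ and $v|I|\le A(I)$, we obtain
$$\|S(I)\|_{\mathbb L_q}\le C\big(\sqrt q\,A(I)^{1-1/\bar p}+q^{\bar p/2}\big). \tag{9}$$
The inequalities of Markov and Young now give
$$\mathbb P\big(|S(I)|>\eta A(I)+C\eta^{1-\bar p}q^{\bar p/2}\big)\le e^{-q}.$$
Taking $q=x+t$ and integrating over $t\ge0$ proves (i).

For (ii), fix $q=2\bar p$ and let $M(x)=\max\{|S(I_k)|:A(I_k)\le x\}$, with $\max\emptyset=0$. Nonempty sets have $A(I)\ge v$, so (9) and Doob's inequality give $\|M(x)\|_{\mathbb L_q}\le Cx^{1-1/\bar p}$. With $x_0=\eta^{-\bar p}$, the maximum in (ii) is at most
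$$M(x_0)+\sum_{j\ge0}\big(M(2^{j+1}x_0)-\eta2^jx_0\big)_+ .$$
The first term has mean at most $C\eta^{1-\bar p}$. Since $(M-t)_+\le M^q/t^{q-1}$, the $j$th summand has mean at most $C2^{-j}\eta^{1-\bar p}$. ∎

For the nested collection, let $k^*$ be the oracle and let $I(k)$ be the symmetric difference of the models $k$ and $k^*$. Given at most three families satisfying (8), define their *fluctuation* $F(k)$ as the sum of the corresponding $|S(I(k))|$. Applying (ii) on each side of $k^*$ gives a variable $W\ge0$ such that
$$F(k)\le\eta A(I(k))+W\quad\text{for all }k,\qquad \mathbb EW\le C\eta^{1-\bar p}. \tag{10}$$

**Lemma 5.2.** *Let $Q,D$ be real functions on a finite set containing $k^*$. For $u\in[\alpha,\alpha']$, let $k(u)$ minimize $Q+uD$, and put*
$$q(u)=Q(k(u))-Q(k^*),\qquad d(u)=D(k(u))-D(k^*).$$
*Then $d$ is nonincreasing, and*
$$q(u)\le-ud(u)-\int_u^{\alpha'}d_+-\int_\alpha^ud_-, \tag{11}$$
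$$\int_\alpha^{\alpha'}q\le\int_\alpha^{\alpha'}\big[(\alpha-2u)d_+(u)+(2u-\alpha')d_-(u)\big]\,du. \tag{12}$$

*Proof.* The function $\Phi(u)=q(u)+ud(u)$ is a minimum of affine functions, one of which is zero. It is therefore concave and nonpositive, with supergradient $d(u)$. If $u_0$ maximizes it, then
$$\Phi(u)+\int_u^{\alpha'}d_++\int_\alpha^ud_-=\Phi(u_0)\le0.$$
This is (11), and Fubini's theorem gives (12). ∎

For the next lemma, take two noise laws with the same $v$, indexed by $j=0,1$. Take also two laws $\pi_j$ whose absolute moments of order $p$ satisfy $b_0\le b_1\le v$. For $n\le N$, set
$$\Delta=\frac{b_1-b_0}2,\qquad t^p=n\Big(v-\frac{b_0+b_1}2\Big).$$
Under $\mathbb P_j$, use the $j$th noise law, draw $\theta_1,\dots,\theta_{n-1},\theta_n-t$ independently from $\pi_j$, and set the other coordinates of $\theta$ to zero. Let $\mathrm{TV}$ be the total variation distance between the two laws of $Y$.

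**Lemma 5.3.** *For the nested collection, $R^*\le vn$ almost surely, and every selection rule satisfies*
$$\mathbb E_0L(\hat k)+\mathbb E_1L(\hat k)\ge2vn-n\Delta\,\mathrm{TV}-Cn^{1-1/\bar p},$$
$$\mathbb E_0R^*+\mathbb E_1R^*\le2vn-n\Delta+Cn^{1-1/\bar p}.$$
*Here $C$ depends only on $p$ and on a bound for the absolute moments of order $2p$ of the four laws.*

*Proof.* Under $\mathbb P_j$, put
$$M=v+\big||\theta_n|^p-t^p\big|+\max_{k\le n}\Big|\sum_{\lambda\le k}(|\xi_\lambda|^p-v)\Big|+\max_{k<n}\Big|\sum_{k<\lambda<n}(|\theta_\lambda|^p-b_j)\Big|.$$
The mean value theorem and Doob's inequality give $\mathbb E_jM\le C(n^{1-1/p}+\sqrt n)$. For $k\ge n$, we have $L(k)\ge vn-M$. For $k<n$, since $b_j\le v$,
$$L(k)\ge nb_j+t^p-M=vn+(2j-1)n\Delta-M .$$
The first inequality follows because $\mathbb P_1(\hat k<n)-\mathbb P_0(\hat k<n)\ge-\mathrm{TV}$. We always have $R^*\le R(n)=vn$. Using this under $\mathbb P_1$, and $R^*\le R(0)$ under $\mathbb P_0$, gives the second. ∎

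### 5.2 Proofs of the results of Section 2

#### 5.2.1 Proof of Theorem 2.1

**Shape of $H$.** We have $H(0)=1$ and $H(y)\sim y$ at infinity. By symmetry of $\xi$,
$$H'(y)=\mathbb E\,h\big(|\xi|(vy)^{-1/p}\big)>0,\qquad h(z)=\tfrac12\big[(1+z)^{p-1}+\operatorname{sign}(1-z)|1-z|^{p-1}\big].$$
Here $h(0)=1$. For $p=1$, $h=\mathbf 1_{[0,1)}$ almost everywhere. For $p>1$,
$$h'(z)=\tfrac{p-1}2\big[(1+z)^{p-2}-|1-z|^{p-2}\big].$$
This is the computation behind Hanner's inequalities [Han56]. For $p<2$, it shows that $H$ is strictly convex and $H(y)<1+y$ for $y>0$. For $p>2$, $H$ is strictly concave and $H(y)>1+y$. For $p=2$, $H(y)=1+y$. Hence $C_p^*$ is well defined, and equals one only for $p=2$.

**Upper bound.** There are $c_1,c_2>0$ such that, for all $y\ge0$,
$$1-C_p^*y\le c_1(\mu_p-H(y)),\qquad y-C_p^*\le c_2(H(y)-\mu_p). \tag{13}$$
For $p\le2$, these follow respectively from $H(y)\le1+y$ and from the tangent at $C_p^*$. For $p\ge2$, they follow from the tangent at $1/C_p^*$ and from $H(y)\ge1+y$.

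Put $y_\lambda=|\theta_\lambda|^p/v$, and let $F$ be the fluctuation of $|Y_\lambda|^p$ and $|\xi_\lambda|^p$. Comparing the criterion at $\hat k$ and $k^*$ gives
$$v\operatorname{sign}(\hat k-k^*)\sum_{\lambda\in I(\hat k)}(\mu_p-H(y_\lambda))\le F(\hat k).$$
Sum the first inequality of (13) over $I(\hat k)$ if $\hat k>k^*$, and the second otherwise. Outside $I(\hat k)$ the two models have the same risk, so
$$R(\hat k)\le C_p^*R^*+CF(\hat k).$$
Also, $L(\hat k)-L(k^*)\le R(\hat k)-R^*+F(\hat k)$. We conclude by (7) and (10), with $\eta$ small.

**Lower bound.** Suppose that (1) holds with $1\le C_0<C_p^*$. Put $q(k)=\operatorname{pen}(k)/v-k$, and add a constant to the penalty so that $\min q=0$.

Let $N\to\infty$. All signals below satisfy $\sum y_\lambda=O(N)$. By Lemma 5.1(ii), uniformly in $k$, we have $L(k)=R(k)+o_P(N)$, and the criterion divided by $v$ equals
$$q(k)-\sum_{\lambda\le k}(H(y_\lambda)-1)+o_P(N). \tag{14}$$
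Since $H\ge1$, the minimum of (14) is at most $o_P(N)$.

*Case $p<2$.* We claim that $q(k)\ge k/C_0-o(N)$ uniformly in $k$. Otherwise, along a subsequence, $q(k_N)\le k_N/C_0-2\delta N$ for some $\delta>0$. Take a single nonzero coordinate, $y_{k_N}=k_N/C_0-\delta N$. Then (14) is at most $-\delta N+o_P(N)$ at $k_N$, and at least $-o_P(N)$ before $k_N$. Thus $\hat k\ge k_N$ with probability tending to one, and $\mathbb EL(\hat k)\ge vk_N-o(N)$. This contradicts (1), since $C_0R(0)=vk_N-C_0v\delta N$.

Since $C_0<C_p^*$, we can choose $y>C_0$ with $H(y)<1+1/C_0$. Take $y_\lambda=y$ for all $\lambda$. The claim and (14) give $\hat k=o_P(N)$. Hence $\mathbb EL(\hat k)\ge vyN-o(N)$, while $R^*\le vN$. This contradicts (1).

*Case $p>2$.* We claim that $q(N)\le C_0N+o(N)$. Otherwise, along a subsequence, $q(N)\ge(C_0+2\delta)N$. Take a single nonzero coordinate, $y_N=(C_0+\delta)N$. By (14), $\hat k<N$ with probability tending to one. Thus $\mathbb EL(\hat k)\ge v(C_0+\delta)N-o(N)$, while $R^*\le vN$, contradicting (1).

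Now choose $y<1/C_0$ and $C'$ with $C_0<C'<H(y)-1$. Let $n$ minimize $q(k)-C'k$. Comparison with $k=N$ shows that $n\ge cN$ for large $N$. Take $y_\lambda=y\mathbf 1_{\lambda\le n}$. For $k\le n$, the value of (14) at $k$ exceeds its value at $n$ by at least
$$(H(y)-1-C')(n-k)-o_P(N).$$
Thus $\hat k\ge n-o_P(N)$ and $\mathbb EL(\hat k)\ge vn-o(N)$. Since $R^*\le vyn$, this contradicts (1). ∎

#### 5.2.2 Proof of Theorem 2.2

**Lower bounds.** Let $Z$ be standard Gaussian and $v_Z=\mathbb E|Z|^p$. Define $y\in(0,1/2)$ by $H(y)=(H(0)+H(1/2))/2$. Strict convexity or concavity gives $y\ne1/4$.

Take symmetric variables $V,V'$ such that $Z,V,V'$ are independent, $|V|^p$ is uniform on $\{0,v_Z/2\}$, and $|V'|^p=v_Zy$. The noises $Z+V$ and $Z+V'$ have the same moment $v=v_ZH(y)\ge v_Z$. Pair them with the signal laws of $V'$ and $V$, respectively. With $N=n$, Lemma 5.3 applies with $\mathrm{TV}=0$ and $\Delta>0$. Letting $n\to\infty$, any common leading constant is at least $2v/(2v-\Delta)>1$.

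For $p=1$, let $e,e'$ be independent random signs. Pair the noise $e+e'$ with the signal $0$, and the noise $e$ with the signal $e'$. Then $v=1$ and $\Delta=1/2$, so the bound is $4/3$.

**Upper bound for $p=1$.** Rescale so that $v=1$. Apply Lemma 5.2 on $[1/4,1]$, with $Q(k)=\sum_{\lambda\le k}(1-|Y_\lambda|)$ and $D(k)=k$. The rule selects $k(\mu-1)$.

Let $F$ be the fluctuation of $|Y_\lambda|$ and $|\xi_\lambda|$ at $k(u)$, and put $B=\sum_{I(k(u))}|\theta_\lambda|$. Since $|x|\le\mathbb E|x+\xi|\le|x|+1$,
$$B\ge-q-F\quad\text{if }d>0,\qquad B\le|d|+q+F\quad\text{if }d\le0. \tag{15}$$
Recall that $q\le-ud$. In the first case $B\le R^*$ and $d\le4(B+F)$. In the second, $|d|\le R^*$ and $B\le2|d|+F$. Thus $A(I(k(u)))\le5R^*+4F$. For $\eta\le1/8$, (10) gives $F\le\bar F:=10\eta R^*+2W$ for every $u$.

By (15),
$$R(k(u))-R^*\le d_+(u)+q(u)+\bar F.$$
Next, $R^*=k^*+\sum_{\lambda>k^*}|\theta_\lambda|$. Using (15) and (11) at $u=1/4$, we get
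$$R^*+\bar F\ge d_-(1)+\tfrac14d_+(\tfrac14)+\int_{1/4}^1d_+ .$$
By (12) and the monotonicity of $d$,
$$\int_{1/4}^1(d_++q)\le\frac14\int_{1/4}^1d_++\int_{1/4}^1(1-2u)(d_+-d_-)\,du\le\frac14\int_{1/4}^1d_++\frac{d_+(1/4)}{16}+\frac{d_-(1)}4 .$$
The right-hand side is at most $(R^*+\bar F)/4$, and the interval has length $3/4$. Hence the average over $u$ of $L(k(u))-L(k^*)$ is at most $R^*/3+3\bar F$. Take expectations, with $\eta$ small. ∎

#### 5.2.3 Proof of Proposition 2.3

Write $\mathcal Ff(t)=\int e^{-itx}f(x)\,dx$, $Pg(x)=\mathbb Eg(x+\xi)$ and $\chi(t)=\mathbb Ee^{it\xi}$. Then $\mathcal F(Pg)=\chi\,\mathcal Fg$ for Schwartz functions $g$. We use the Paley–Wiener–Schwartz theorem: a function of polynomial growth agrees almost everywhere with an entire function of exponential type at most $T$ if and only if its Fourier transform is supported in $[-T,T]$.

**Smoothing.** Choose a real even Schwartz function $\zeta$ such that $\mathcal F\zeta=1$ near zero, and $\mathcal F\zeta$ is supported in a closed subinterval of $[-1,1]$ where $\chi\ne0$. The integral of $\zeta$ is one and its other moments vanish.

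Let $n=\lfloor p\rfloor$ and $x\ne0$. The Taylor polynomial of degree $n$ of $u\mapsto|x-u|^p$ at zero has remainder at most $C|u|^{n+1}|x|^{p-n-1}$. For $|u|\le|x|/2$ this is Lagrange's bound. Otherwise it follows by bounding each term by $C|u|^p$. Consequently the continuous function
$$e_0=|\cdot|^p-\zeta*|\cdot|^p$$
tends to zero at infinity. In particular, $\beta_p<\infty$.

**Proof of (a).** Define $\tilde\zeta$ by $\mathcal F\tilde\zeta=\mathcal F\zeta/\chi$. Then $\tilde\zeta*|\cdot|^p$ is real and regular, and $P$ maps it to $\zeta*|\cdot|^p$.

To approximate $e_0$, we argue as in Wiener's Tauberian theorem. Since $\xi$ is sub-Gaussian, $\chi$ is entire and its zeros are isolated. Consider the functions whose Fourier transforms are smooth and compactly supported in $\{\chi\ne0\}$. A finite measure annihilating them has a Fourier transform that vanishes on a dense set, so it is zero. These functions are therefore dense in $C_0(\mathbb R)$. Each has the form $Pu$ with $u$ Schwartz. Choose $u$ with $\|Pu-e_0\|_\infty\le\delta$, and take $g=\tilde\zeta*|\cdot|^p+\operatorname{Re}u$.

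**Duality.** Let $\mathcal V$ be the space of real Schwartz functions whose Fourier transforms vanish near $[-1,1]$, with the $\mathbb L_1$-norm. Let $b$ be the norm of the linear form $\psi\mapsto\int|x|^p\psi$ on $\mathcal V$. Every $f$ with finite error in (2) annihilates $\mathcal V$, so $b\le\beta_p$.

By the Hahn–Banach theorem, this form is represented by a function $e_1$ with $\|e_1\|_\infty=b$. Then $f=|\cdot|^p-e_1$ annihilates $\mathcal V$, so $\mathcal Ff$ is supported in $[-1,1]$. Thus $b=\beta_p$, and the continuous version of $f$ attains (2). In particular, $\beta_p=0$ exactly when $|x|^p$ extends to an entire function, that is, when $p$ is even.

**Proof of (b).** Put $f_T(x)=T^{-p}f(Tx)$. Its Fourier transform is supported in $[-T,T]$, and $\|f_T-|\cdot|^p\|_\infty=\beta_pT^{-p}$.

Choose a smooth even $c_T:\mathbb R\to[0,1]$, equal to one near $[-T,T]$, supported in $[-T-1/T,T+1/T]$, and with $|c_T'|\le CT$. Define $\zeta_T$ by $\mathcal F\zeta_T(t)=c_T(t)e^{t^2/2}$. By Cauchy–Schwarz and Plancherel,
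$$\|\zeta_T\|_{\mathbb L_1}\le C\big(\|\mathcal F\zeta_T\|_{\mathbb L_2}+\|(\mathcal F\zeta_T)'\|_{\mathbb L_2}\big)\le CT^2e^{T^2/2}.$$
Set
$$g_T=\zeta_1*f+\zeta_T*(f_T-f).$$
Since $\mathcal F(P\zeta_T)=c_T$, we have $Pg_T=f_T$. The bound on $g_T-g_1$ follows from $\|f_T-f\|_\infty\le2\beta_p$. Finally, $g_1'=\zeta_1*(|\cdot|^p)'-\zeta_1'*e_1$, so $g_1$ is regular.

**Proof of (c).** Choose $\psi\in\mathcal V$ with $\int|\psi|=2$ and $\int|x|^p\psi\ge2\beta$. Since $\int\psi=0$, both $\psi_+$ and $\psi_-$ are probability densities.

As in lower bounds for deconvolution [Fan91], we add a common component with polynomial tails. Fix an integer $\ell>p+1$, and let $\nu$ be the density proportional to $(1+x^2)^{-\ell}$. Put $\alpha=1/\log n$ and $T^2=\log n+\sqrt{\log n}$. Let $\pi_0$ and $\pi_1$ have densities
$$(1-\alpha)T\psi_-(Tx)+\alpha\nu(x)\qquad\text{and}\qquad(1-\alpha)T\psi_+(Tx)+\alpha\nu(x).$$
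Their absolute moments of order $2p$ tend to zero, and $b_1-b_0\ge2\beta(1-\alpha)T^{-p}$.

Let $h_j$ be the density of $\pi_j*\mathcal N(0,1)$. Then $h_0(y)\ge c\alpha(1+y^2)^{-\ell}$. Moreover,
$$\mathcal F(h_1-h_0)(t)=(1-\alpha)\,\mathcal F\psi(t/T)\,e^{-t^2/2}$$
vanishes on $[-T,T]$. Applying Plancherel's identity to its derivatives of order at most $\ell$ gives
$$\int\frac{(h_1-h_0)^2}{h_0}\le\frac C\alpha\int_{|t|\ge T}t^{2\ell}e^{-t^2}dt\le\frac C\alpha T^{2\ell}e^{-T^2}=o(1/n).$$
The $\chi^2$-divergence between the $n$-fold products thus tends to zero, and so does their total variation distance. ∎

#### 5.2.4 Proof of Theorem 2.4

Let $\eta=\delta/8$, and take $g$ from Proposition 2.3(a) with bias at most $\eta v$. Fix $m\in\mathcal M$. For $m'\in\mathcal M$, put $\tau_\lambda=\mathbf 1_{\lambda\in m'}-\mathbf 1_{\lambda\in m}$ and
$$F(m')=\Big|\sum_\lambda w_\lambda\tau_\lambda\big(g(Y_\lambda)-\mathbb Eg(Y_\lambda)\big)\Big|+\Big|\sum_\lambda w_\lambda\tau_\lambda\big(|\xi_\lambda|^p-v\big)\Big|.$$
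For each $j$ and each $m_j'\ne m_j$ in $\mathcal M_j$, apply Lemma 5.1(i) to both sums on $m_j\triangle m_j'$, with parameters $\eta/2$ and $x=x_{m_j}+x_{m_j'}$. Let $W$ be the sum of the resulting positive parts, with weights $\omega_j$. For $K$ large enough, (7) gives, for all $m'$,
$$F(m')\le\eta\big(R(m)+R(m')\big)+K\big(X(m)+X(m')\big)+W,\qquad \mathbb EW\le K\big(X(m)+\Sigma\big).$$

We have $R(m')-R(m)=\sum w_\lambda\tau_\lambda(v-|\theta_\lambda|^p)$. The bias bound, (7) and the definition of $\hat m$ therefore show that both $R(\hat m)-R(m)$ and $L(\hat m)-L(m)$ are at most
$$2\eta\big(R(m)+R(\hat m)\big)+2KX(m)+W .$$
Since $\eta\le1/4$, the first bound gives $R(\hat m)\le3R(m)+4KX(m)+2W$. Inserting this in the second yields
$$L(\hat m)\le L(m)+8\eta R(m)+4KX(m)+2W .$$
Take expectations. ∎

### 5.3 Proofs of the results of Section 3

#### 5.3.1 Proof of Theorem 3.1

**Nested models, $p$ not even.** Take $N=n=\lfloor r/v\rfloor$, and apply Lemma 5.3 with Gaussian noise and the laws of Proposition 2.3(c). Both priors are supported in $\{R^*\le r\}$. Under one of them, the average regret is at least
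$$\frac{n\Delta}2(1-\mathrm{TV})-Cn^{1-1/\bar p}\ge\Big(\frac\beta2+o(1)\Big)\frac n{(\log n)^{p/2}} .$$
Letting $\beta\uparrow\beta_p$ proves (3).

**Large collections.** Fix an integer $M\ge2$ and $\delta\in(0,1)$. Set
$$d_0=\frac{(1-\delta)r}v,\qquad \ell=\Big\lfloor\frac{(d_0/2)^\gamma}{\log M}\Big\rfloor,\qquad n=\Big\lfloor\frac{d_0}\ell\Big\rfloor,\qquad d=\ell n .$$
Then $d\le d_0$, $d\sim d_0$ and $\log n\sim(1-\gamma)\log r$. Divide $N=Md$ coordinates into $\ell$ groups, each made of $M$ blocks of size $n$. A model consists of one block from each group. For large $r$ we have $M^\ell\le\exp(d^\gamma)$, so this collection belongs to $\mathfrak C_\gamma$.

In each group, independently, mark one block uniformly at random. Draw the coordinates of $\theta$ independently, from $\pi_1$ in the marked blocks and from $\pi_0$ elsewhere.

Fix a group, and compare with the experiment in which all its blocks use $\pi_0$. In that experiment, its mark is independent of the data. By Proposition 2.3(c), any rule therefore chooses its marked block with probability at most $1/M+o(1)$.

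Now write
$$L(m)=\|\theta\|_p^p+\sum_{\lambda\in m}\big(|\xi_\lambda|^p-|\theta_\lambda|^p\big).$$
Given the marks, the sum over a block has standard deviation at most $C\sqrt n$. Its mean is $n(v-b_1)$ if the block is marked and $n(v-b_0)$ otherwise. Bounding $R^*$ by the risk of the marked model, we obtain
$$\mathbb E\big[L(\hat m)-R^*\big]\ge d(b_1-b_0)\big(1-1/M-o(1)\big)-CM\ell\sqrt n. \tag{16}$$
The last term is $O(r/\sqrt n)$, which is negligible.

It remains to impose the constraint $R^*\le r$. We have $R^*\le(1-\delta)r+\|\theta\|_p^p$, and $\|\theta\|_p^p$ has mean $o(r)$ and variance $O(r)$. Hence $\mathbb P(R^*>r)=O(1/r)$. The regret at $\theta$ is at most $vN+\|\theta\|_p^p$, whose $\mathbb L_2$-norm is $O(r)$. By Cauchy–Schwarz, the event $\{R^*>r\}$ contributes at most $O(\sqrt r)$ to (16). Letting $r\to\infty$, and then $M\to\infty$, $\delta\to0$ and $\beta\uparrow\beta_p$, proves (4).

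**Even $p$.** Take $N=n=\lfloor r/v\rfloor$, so that $R^*\le r$ for every $\theta$.

For $p\ge4$, consider the two signals whose only nonzero coordinate is $\theta_n=(vn)^{1/p}\pm1$. Then $L(k)\ge|\theta_n|^p$ for $k<n$, and $\mathbb E|L(n)-vn|\le C\sqrt n$. Also $R^*=\min(|\theta_n|^p,vn)$, and these two numbers differ by at least $cn^{1-1/p}$. The sum of the two regrets is thus at least
$$cn^{1-1/p}\big[\mathbb P_-(\hat k=n)+\mathbb P_+(\hat k<n)\big]-C\sqrt n .$$
The bracket is bounded away from zero, since the two means are at distance two.

For $p=2$, draw the $\theta_\lambda$ independently from $\mathcal N(0,1)$. Given $Y$, the variables $\theta_\lambda$ and $\xi_\lambda$ have the same law. Every selection rule therefore has average loss $n$, whereas $\mathbb ER^*\le\mathbb E\min(n,\|\theta\|_2^2)\le n-c\sqrt n$. ∎

#### 5.3.2 Proof of Theorem 3.2

Assume $R^*\le r$, with $r$ large. Suppose first that $p$ is not even, and put $\eta=(\log r)^{-p}$. We treat (5) and (6) together, taking $\gamma=0$ for (6). In both cases $Q(m)$ involves only functions $g_T$ with $T\le T_\gamma(|m|)$.

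**Step 1: fluctuations.** Let $F(m)$ be the sum of the absolute deviations of $Q(m)-Q(m^*)$ and $L(m)-L(m^*)$ from their means. We show that, for some variable $W\ge0$,
$$F(m)\le C\eta R(m)+W\quad\text{for all }m,\qquad \mathbb EW\le C\eta r. \tag{17}$$

Write $g_T=g_1+(g_T-g_1)$. The contributions of $g_1(Y_\lambda)$ and $|\xi_\lambda|^p$ are signed sums over $m\triangle m^*$. Apply Lemma 5.1(i) with $x_m=1+|m|^\gamma+2\log(1+|m|)$, for which $\sum_me^{-x_m}\le C$. Since $\gamma\bar p/2<1$, Young's inequality gives
$$\eta^{1-\bar p}x_m^{\bar p/2}\le\eta|m|+C\eta^{-C}.$$
Every fixed power of $\log r$ is $O(\eta r)$. By (7) and $v|m|\le R(m)$, these contributions satisfy (17).

Let $S_m$ be the centered contribution of the functions $g_T-g_1$ to $Q(m)$. If $|m|=d\ge1$, Proposition 2.3(b) shows that its independent terms are bounded by a number $B_d$ with
$$B_d^2\le Cd^{1-\gamma}(\log ed)^2e^{-\sqrt{\log d}}\le Cd^{1-\gamma}(\log ed)^{-2p-2}. \tag{18}$$
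Put $t_d=d(\log ed)^{-p}$. Integrating Hoeffding's inequality gives
$$\mathbb E\big(|S_m|-t_d\big)_+\le Cd\exp\big(-cd^\gamma(\log ed)^2\big).$$
The sum of these bounds over all nonempty models is at most $C$. Distinguishing $d\le\sqrt r$ from $d>\sqrt r$ gives $t_d\le2^p\eta d+\sqrt r$. Thus $|S_m|+|S_{m^*}|$ also satisfies (17), which is proved.

**Step 2: bias.** Put
$$\Delta_r=\beta_pT_\gamma(\lceil\eta r\rceil)^{-p}\sim\beta_p\big((1-\gamma)\log r\big)^{-p/2}.$$
Then $\eta=o(\Delta_r)$. For rule (5), set $D(m)=\beta_p|m|T_\gamma(|m|)^{-p}$ and $D(\emptyset)=0$. For rule (6), $D$ is already defined. Splitting at the size or index $\eta r$ gives, in both cases,
$$D(m)\le\Delta_rR(m)/v+\beta_p\eta r. \tag{19}$$

**Step 3: rule (5).** By Proposition 2.3(b), $|\mathbb EQ(m)+\|\theta\|_p^p-R(m)|\le D(m)$. Since $Q(\hat m)\le Q(m^*)$, both $R(\hat m)-R^*$ and $L(\hat m)-L(m^*)$ are at most
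$$D(\hat m)+D(m^*)+F(\hat m).$$
By (17) and (19), the first bound gives $\mathbb ER(\hat m)\le(1+o(1))r$. The second then gives
$$\mathbb EL(\hat m)-R^*\le(2+o(1))\Delta_rr/v .$$

**Step 4: rule (6).** Use Lemma 5.2 on $[-1,1]$. Each coordinate enters all models through the same function, so the biases of the common coordinates cancel. Both $R(k(u))-R^*$ and $L(k(u))-L(k^*)$ are therefore at most
$$q(u)+|d(u)|+F(k(u)).$$
Since $q(u)\le|d(u)|\le D(k(u))+D(k^*)$, the first bound gives $\mathbb ER(k(u))\le(1+o(1))r$, uniformly in $u$. By (12),
$$\frac12\int_{-1}^1(q+|d|)\le-\int_{-1}^1u\,d(u)\,du=-\int_{-1}^1uD(k(u))\,du\le\frac12D(k(-1)).$$
The last inequality holds because $D(k(u))$ is nonnegative and nonincreasing. Using (17) and (19) again,
$$\mathbb EL(k(U))-R^*\le\tfrac12\mathbb ED(k(-1))+C\eta r\le\big(\tfrac12+o(1)\big)\Delta_rr/v .$$

**Even $p$.** Now $D=0$ and $g_T=g_1$ is unbiased. Both $R(\hat k)-R^*$ and $L(\hat k)-L(k^*)$ are at most $F(\hat k)$. Apply (7) and (10) with $\eta=r^{-1/p}\le1/2$. The first bound gives $\mathbb ER(\hat k)\le Cr$. The regret is then at most $C(\eta r+\eta^{1-p})\le Cr^{1-1/p}$. ∎

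#### 5.3.3 Proof of Corollary 3.3

Take $p=1$ and $\hat S=n^{-1}\sum_\lambda g_{T_0(n)}(Y_\lambda)$. Its bias is at most $\beta_1/T_0(n)$. Since $g_1$ is Lipschitz, (18) with $\gamma=0$ shows that its variance is $O((\log n)^{-4})$, uniformly in $\theta$. This gives the upper bound.

For the lower bound, use the priors $\pi_j^{\otimes n}$ of Proposition 2.3(c). Under the $j$th prior, $n^{-1}\|\theta\|_1-b_j$ has $\mathbb L_2$-norm $O(n^{-1/2})$. Integrating against the minimum of the two densities of $Y$ gives, for every $\hat S$,
$$\mathbb E_0(\hat S-b_0)^2+\mathbb E_1(\hat S-b_1)^2\ge\frac{(b_1-b_0)^2}2(1-o(1))\ge\frac{2\beta^2+o(1)}{\log n}.$$
Apply the triangle inequality in $\mathbb L_2$ and let $\beta\uparrow\beta_1$. ∎

### 5.4 Proof of Theorem 4.1

**The gain from averaging.** Put
$$J(x,z)=\tfrac12|x|^p+\tfrac12|z|^p-|s(x+z)-x|^p .$$
The functions $J(\theta_\lambda,\cdot)$ satisfy (8). We show that
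$$c_0:=\inf_x\mathbb EJ(x,\xi)>0. \tag{20}$$
For $p>1$, the expectation is continuous in $x$, positive by strict convexity, and tends to infinity with $|x|$.

For $p=1$, choose $b>0$ with $\mathbb P(|\xi|>2b)>0$. When $t=0$, the expectation is $\frac12(|x|+v-\mathbb E|\xi-x|)$. This function is continuous and tends to $v/2$ at infinity. It is positive for $x\ne0$, because $\xi$ takes both signs. It is thus at least some $c'>0$ on $\{|x|\ge b/4\}$.

Take $t=\min(b/4,c'/2)$. The correction changes $J$ by at most $t$, so the expectation remains at least $c'/2$ on this set. For $|x|<b/4$, the correction reduces $|s(x+\xi)-x|$ by exactly $t\mathbf 1_{|x+\xi|>b}$. The expectation is then at least $t\,\mathbb P(|\xi|>2b)$. This proves (20).

**Location of the oracle.** Take $\delta=c_0/8$. Put $\Gamma(k)=R(k)-R^*\ge0$ and $d_j=k_j-k^*$. Since $\sum_{I(k)}|\theta_\lambda|^p=v|k-k^*|\pm\Gamma(k)$, we have
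$$A(I(k))\le2v|k-k^*|+\Gamma(k).$$
Let $F$ be the fluctuation of $g(Y_\lambda)$, $|\xi_\lambda|^p$ and $J(\theta_\lambda,\xi_\lambda)$. With a small fixed $\eta$, (10) gives
$$F(k)\le\tfrac\delta2|k-k^*|+\tfrac12\Gamma(k)+W,\qquad\mathbb EW\le C.$$
The bias bound gives $\Gamma(k)\le Q(k)-Q(k^*)+\delta|k-k^*|+F(k)$. By the definitions of $k_1$ and $k_2$,
$$\tfrac12\Gamma(k_1)\le-2\delta d_1+\tfrac32\delta|d_1|+W,\qquad \tfrac12\Gamma(k_2)\le2\delta d_2+\tfrac32\delta|d_2|+W .$$
Since $\Gamma\ge0$, both $(d_1)_+$ and $(d_2)_-$ are at most $2W/\delta$. Consequently,
$$|d_1|+|d_2|\le k_2-k_1+8W/\delta,\qquad \tfrac12\Gamma(k_j)+F(k_j)\le\tfrac{15}2\delta|d_j|+3W .$$

**Conclusion.** By the definition of $J$,
$$\|\check\theta-\theta\|_p^p=\frac{L(k_1)+L(k_2)}2-\sum_{k_1<\lambda\le k_2}J(\theta_\lambda,\xi_\lambda).$$
Using (20) and the preceding bounds,
$$\begin{aligned}\|\check\theta-\theta\|_p^p-L(k^*)&\le\sum_{j=1}^2\Big(\tfrac12\Gamma(k_j)+F(k_j)\Big)-c_0(k_2-k_1)\\&\le\big(\tfrac{15}2\delta-c_0\big)(k_2-k_1)+66W\le66W .\end{aligned}$$
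Taking expectations completes the proof. ∎
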